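# Optimal annuitization with labor income under aging and borrowing limits: thresholds and bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many retirees keep working while they decide when to buy a life annuity. Gao, Hyndman, Pirvu and Jevtić showed that the purchase is triggered by a wealth threshold under three restrictions: mortality and the payout rate are constant, future wages can be borrowed, and risk aversion rises at annuitization. We remove these restrictions. We keep their market and their Cobb–Douglas preferences, with risk aversion above one and discounting at the interest rate.

We construct the value function and an optimal strategy for any continuous deterministic force of mortality, any smooth payout rate bounded away from zero, and any constant borrowing limit up to the value of future wages. The threshold rule persists whenever risk aversion rises. For constant mortality and payout we solve the remaining cases explicitly. If risk aversion falls and the payout exceeds a critical rate, the retiree annuitizes on a bounded band of wealth, which corrects the claim that she never annuitizes.

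For Gompertz-type mortality, no borrowing and a constant money's worth, the annuity incomes she accepts form an interval that expands with age. We compute its limit. The interval is eventually nonempty exactly when the money's worth exceeds an explicit constant, independent of the market and of the mortality parameters. For irregular mortality the set can be disconnected.

**Keywords:** Annuitization; Labor income; Gompertz mortality; Borrowing constraint; Optimal stopping; Convex duality.

**Mathematics Subject Classification (2020):** Primary: 91G05, 93E20; Secondary: 60G40, 35R35.

## 1 Introduction

Work often continues past the usual retirement age. OECD figures for 2020, quoted in [9], put labor participation at ages 65 and over at 13.8% in Canada and 35.5% in Korea. At these ages mortality rises quickly, annuities become cheaper every year, and future wages are poor collateral. All three facts bear on when a working retiree should annuitize.

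We study a retiree who chooses consumption, labor and investment until she converts all her wealth into a life annuity. The model is due to Gao, Hyndman, Pirvu and Jevtić [9], who built on Gerrard, Højgaard and Vigna [10]. Their main result [9, Theorem 3.9] gives a unique wealth threshold and the value function when mortality and the payout rate are constant and $\alpha(1-p_1)>1-p_2$. This inequality says that risk aversion toward consumption rises at annuitization. Their solution lets the retiree borrow against all future wages. When the inequality fails, [9, Corollary 3.10] asserts that she never annuitizes.

Without labor choice, Milevsky and Young [17] found the optimal age for a single annuity purchase, and De Angelis and Stabile [5] analyzed an age-dependent purchase boundary. Stabile [18] and Liang, Peng and Guo [16] showed that a change of preferences at the purchase leads to wealth thresholds. Farhi and Panageas [7], Choi, Shim and Shin [4], and Kim, Jang and Park [15] obtained retirement or annuitization thresholds in stationary models with borrowing constraints. Jeon and Koo [13] and Ha, Jeon and Ok [11] treated constrained retirement as a game between a stopper and a singular controller, the latter on a finite horizon with constant mortality. Ferrari and Zhu [8] solved a retirement problem with Gompertz mortality in which wages can be borrowed.

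The closest work is by Birungi and Hyndman [1, 2]. They add aging and a solvency constraint to the model of [9] and derive candidate solutions with the hazard rate frozen. They report that their computed candidates are not admissible [1]. They leave open both the exact Gompertz problem and the combined effect of rising mortality and rising payouts.

Our contributions are as follows.

- Theorem 3.3 solves the problem with age-dependent mortality and payout, for every borrowing limit up to the value of future wages. Theorem 3.5 extends the threshold of [9] to this setting.
- Theorem 3.6 solves the case of constant mortality and payout explicitly, whether risk aversion rises, stays the same or falls. It shows that [9, Corollary 3.10] is incorrect.
- Theorem 3.8 treats Gompertz-type mortality with no borrowing and a constant money's worth. The annuitization set, measured in annuity income, is an interval that grows with age. We find its limit and decide exactly when it is ever nonempty.
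- Proposition 3.9 shows that this interval structure can fail without a hypothesis on mortality.

As in [9], mortality is deterministic, time preference equals the interest rate, and there is no compulsory purchase date. We do not treat the stochastic mortality or finite-horizon variants of [1].

The duality follows Karatzas and Wang [14], with the decreasing multiplier of He and Pagès [12] and El Karoui and Jeanblanc-Picqué [6]. The dual function is built by a standard time-splitting approximation. Lemma 3.4(b) adapts the nondegeneracy argument for obstacle problems [3]. The monotonicity in age comes from a change of clock, under which aging acts only by raising the drift and lowering the volatility of the shadow price.

## 2 Economic background

The market has a bank account with rate $r>0$ and a stock with drift $\mu>r$ and volatility $\sigma>0$. Information is the augmented filtration of the Brownian motion $B$ driving the stock, and $\theta=(\mu-r)/\sigma$. The retiree consumes at rate $c$, works at rate $b\in[0,\bar b]$ for the wage $w>0$, and holds the amount $\pi$ in the stock. Here $0<\bar b<1$. Her wealth satisfies
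$$dX_t=\big(rX_t+(\mu-r)\pi_t-c_t+wb_t\big)dt+\sigma\pi_t\,dB_t .$$
For $\alpha,\beta>0$ and $p_1,p_2>1$, her utilities before and after the purchase are
$$U_1(c,b)=\frac{\big(c^\alpha(1-b)^\beta\big)^{1-p_1}}{1-p_1},\qquad U_2(a)=\frac{a^{1-p_2}}{1-p_2},$$
with value $-\infty$ when $c=0$ or $a\le0$.

The force of mortality $\delta(t)\ge0$ is continuous, and $\rho=r+\delta$. Wealth $x$ annuitized at time $t$ pays $k(t)x$ for life, where $k\in C^1[0,\infty)$ and $\inf k>0$. The annuity factor and the *money's worth* are
$$D(t)=\int_t^\infty e^{-\int_t^u\rho}\,du\le\frac1r,\qquad m(t)=k(t)D(t).$$
Fair pricing is $m=1$, and a proportional loading gives another constant $m$.

We fix a borrowing limit $L\in[0,\bar L]$, where $\bar L=w\bar b/r$. The case $L=0$ forbids borrowing against wages, and the formulas of [9] correspond to $L=\bar L$.

**Definition 2.1 (Admissible strategy).** Given $X_t=x>-L$, a strategy consists of a stopping time $\tau\in[t,\infty]$ and progressively measurable $c\ge0$, $b\in[0,\bar b]$ and $\pi$. We require that $c+\pi^2$ be locally integrable and that $X\ge-L$ up to $\tau$.

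The value function is
$$V(t,x)=\sup\mathbb E\Big[\int_t^\tau e^{-\int_t^u\rho}U_1(c_u,b_u)\,du+e^{-\int_t^\tau\rho}D(\tau)U_2(k(\tau)X_\tau)\Big].$$
Terminal terms are always taken to be zero on $\{\tau=\infty\}$. Our main object is the *annuitization set*
$$\mathcal A(t)=\{k(t)x:\ x>0,\ V(t,x)=D(t)U_2(k(t)x)\}.$$
It consists of the annuity incomes for which an immediate purchase is optimal. One theorem uses the following condition.

**Condition (G).** $L=0$, $m$ is constant, $\delta$ is positive, nondecreasing and unbounded, and $1/\delta$ is convex.

The mortality requirement holds for the Gompertz law $\delta(t)=\delta_0e^{\lambda t}$ and the Weibull law $\delta(t)=\delta_0(t_0+t)^\lambda$, with positive parameters.

## 3 The optimization problem and dual approach

### 3.1 Conjugate utilities and a change of clock

Put
$$q_1=\frac{\alpha(p_1-1)}{1+\alpha(p_1-1)},\qquad q_2=\frac{p_2-1}{p_2},\qquad \alpha_1=\alpha^{1-q_1}.$$
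The hypothesis of [9] is $q_1<q_2$. Direct maximization gives
$$f_0(y):=\max_{c,b}\big[U_1(c,b)-(c-wb)y\big]=\max_{0\le b\le\bar b}\Big[wby-\frac{\alpha_1}{q_1}(1-b)^{-\beta q_1/\alpha}y^{q_1}\Big]\tag{3.1}$$
and
$$g_0(y):=\max_a\,[U_2(a)-ay]=-\frac{y^{q_2}}{q_2},$$
the latter attained at $a=y^{-1/p_2}$. With $\tilde y=(\beta\alpha^{-q_1}/w)^{1/(1-q_1)}$, the maximizers in (3.1) are, as in [9],
$$I_b(y)=\bar b\wedge\Big(1-(\tilde y/y)^{\frac{\alpha(1-q_1)}{\alpha+\beta q_1}}\Big)^+,\qquad I_c(y)=(y/\alpha)^{q_1-1}(1-I_b(y))^{-\beta q_1/\alpha}.$$
Thus $f_0$ is strictly convex. Its derivative $f_0'=wI_b-I_c$ is locally Lipschitz and increases from $-\infty$ to $w\bar b$. We write $y_0$ for the minimizer of $f_0$. Also
$$0\le f_0(y)+\frac{\alpha_1}{q_1}y^{q_1}\le w\bar b\,y.\tag{3.2}$$

We measure time by $s(t)=\int_0^tdu/D(u)$, which maps $[0,\infty)$ onto itself, and regard functions of $t$ as functions of $s$. The process $W_{s(t)}=\int_0^tD^{-1/2}dB$ is a Brownian motion. With $k'=dk/dt$, set
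$$\vartheta=\theta\sqrt D,\qquad \nu=1-D\Big(r+\frac{k'}k\Big),\qquad \kappa=1-q_2\nu+\tfrac12q_2(1-q_2)\vartheta^2 .$$
Since $D'=\rho D-1$, we have $\nu=\delta D$ whenever $m$ is constant.

In the variables $Z=k(X+L)$, $\Pi=k\sigma\sqrt D\,\pi$ and $\xi=m(c-wb+rL)$, the problem becomes
$$dZ_s=\big((1-\nu)Z_s-\xi_s\big)ds+\Pi_s(\vartheta\,ds+dW_s),\qquad Z\ge0,\tag{3.3}$$
$$\frac{V(0,x)}{D(0)}=\sup\mathbb E\Big[\int_0^\tau e^{-s}U_1(c_s,b_s)\,ds+e^{-\tau}U_2\big(Z_\tau-k(\tau)L\big)\Big].$$
Statements made for initial time zero apply to any initial time by shifting the data.

Let $d\Gamma=\Gamma(\nu\,ds-\vartheta\,dW)$ with $\Gamma_0=1$, and define
$$P_{s,u}F(y)=e^{s-u}\,\mathbb EF(y\Gamma_u/\Gamma_s),\qquad \mathcal L=\partial_s+\tfrac12\vartheta^2y^2\partial_{yy}+\nu y\partial_y-1,$$
$$f(s,y)=f_0(my)-rLmy,\qquad g(s,y)=g_0(y)-kLy .$$
Because $\mathcal L(ky)=-rmy$, the instantaneous gain from waiting is
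$$h(s,y):=\mathcal Lg+f=f_0(my)+\frac{\kappa}{q_2}y^{q_2}.\tag{3.4}$$
Finally, $e^{-s}k\,\mathbb E\Gamma_s=k(0)e^{-rt}$ at $s=s(t)$. Together with $\inf k>0$, this gives
$$\mathbb E\int_0^\infty e^{-s}m\Gamma_s\,ds=\frac{k(0)}r,\qquad \lim_{T\to\infty}e^{-T}\mathbb E|g(T,y\Gamma_T)|=0.\tag{3.5}$$

### 3.2 Martingale and duality methods

Fix $\varepsilon>0$ and let $s_j=j\varepsilon$. Put $\phi_j=g(s_j,\cdot)$ when $s_j\ge1/\varepsilon$, and define backwards
$$\psi_j=P_{s_j,s_{j+1}}\phi_{j+1}+\varepsilon f(s_j,\cdot),\qquad \phi_j(y)=\max\Big\{g(s_j,y),\ \inf_{0<y'\le y}\psi_j(y')\Big\}.\tag{3.6}$$
The maximum represents the option to annuitize, and the infimum represents the borrowing limit. Below, $C_T$ denotes a constant valid for times in $[0,T]$.

**Lemma 3.1 (Dual function).** *Every sequence $\varepsilon\to0$ has a subsequence along which $\phi_{\lfloor s/\varepsilon\rfloor}(y)$ converges locally uniformly to a function $\phi(s,y)$ with the following properties.*

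*(a) $\phi$ and $\phi_y$ are continuous, $g\le\phi\le0$, and $\phi$ is convex in $y$ with $0\le-y\phi_y\le-\phi$.*

*(b) The barrier $\hat y(s)=\inf\{y:\phi_y(s,y)=0\}$ is lower semicontinuous with values in $(0,\infty]$.*

*(c) There are Borel functions $A_1,A_2$ with*
$$0\le A_1\le C_T(1+y)\mathbf 1_{\{\phi=g\}},\qquad 0\le A_2\le rm(\bar L-L)\big(y-\hat y(s)\big)^+,$$
*such that, for $s<T$,*
$$\phi(s,\cdot)=P_{s,T}\phi(T,\cdot)+\int_s^TP_{s,u}(f+A_1-A_2)(u,\cdot)\,du.\tag{3.7}$$

Proof: see Appendix A.1.

A *shadow process from $y$* is $Y=K\Gamma$, where $K$ is positive, adapted, nonincreasing and right-continuous, with $K_{0-}=y$. Write
$$\Delta=\phi-g,\qquad \mathcal S_s=\{y:\Delta(s,y)=0\},\qquad \tau(Y)=\inf\{s\ge0:Y_s\in\mathcal S_s\},$$
$$N_s(Y)=e^{-s}\phi(s,Y_s)+\int_0^se^{-u}f(u,Y_u)\,du.$$
The process reflected at the barrier is
$$Y_s^*=\Gamma_s\min\Big\{y,\ \inf_{u\le s}\hat y(u)/\Gamma_u\Big\}.$$

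**Lemma 3.2 (Martingale inequalities).** *Let $\zeta$ be a bounded stopping time.*

*(a) If $Y$ is a shadow process from $y$ and $\zeta\le\tau(Y)$, then $\mathbb EN_\zeta(Y)\ge\phi(0,y)$.*

*(b) $Y^*$ is a shadow process from $y$, and $\mathbb EN_\zeta(Y^*)\le\phi(0,y)$.*

Proof: see Appendix A.2.

**Theorem 3.3 (Value function and optimal controls).** *For all $t\ge0$ and $x>-L$,*
$$V(t,x)=D(t)\min_{y>0}\big[\phi(s(t),y)+k(t)(x+L)y\big],\qquad \mathcal A(t)=\{y^{-1/p_2}:y\in\mathcal S_{s(t)}\}.$$
*In particular, the scheme (3.6) converges without passing to a subsequence. If $y$ attains the minimum at $t=0$, an optimal strategy in the clock $s$ is*
$$c^*=I_c(mY^*),\quad b^*=I_b(mY^*),\quad \pi^*=\frac{\theta}{\sigma k}Y^*\phi_{yy}(s,Y^*)\mathbf 1_{\{Y^*<\hat y\}},\quad \tau^*=\tau(Y^*).$$
*Its wealth is $X^*=-\phi_y(s,Y^*)/k-L$, and $\tau^*$ is the first time that $kX^*$ lies in $\mathcal A$.*

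Proof: see Appendix A.3.

### 3.3 The annuitization set

**Lemma 3.4 (Tests for stopping).**

*(a) $h(s,\cdot)\le0$ on $\mathcal S_s$.*

*(b) Let $Q=[s,s+\varepsilon]\times[ye^{-d},ye^d]$ with $\varepsilon>0$ and $0<d\le1$, and let $C_Q=\varepsilon^{-1}+2d^{-2}\sup_Q(\vartheta^2+|\nu|)$. If $C_Q\sup_Q\Delta+\sup_Qh\le0$, then $y\in\mathcal S_s$.*

*(c) We have*
$$\Delta(0,y)\le\liminf_{T\to\infty}\mathbb E\int_0^{\tau(y\Gamma)\wedge T}e^{-u}h(u,y\Gamma_u)\,du.$$
*If $L=\bar L$, then $\Delta(0,y)=\sup_\zeta\mathbb E\int_0^\zeta e^{-u}h(u,y\Gamma_u)\,du$, the supremum being over bounded stopping times.*

*(d) If $\kappa(s)>0$, then $\{h(s,\cdot)\le0\}$ is an interval. On its interior $h<0$, unless $q_1=q_2$ and $\kappa=\alpha_1m^{q_1}$. If $\kappa>0$ at all times and $\mathcal S_s$ is nondecreasing in $s$, then every $\mathcal S_s$ is an interval.*

Proof: see Appendix A.4.

Here and below an interval may be empty or a single point. The next theorem needs only the assumptions of Section 2, without Condition (G).

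**Theorem 3.5 (General mortality).**

*(i) If $q_1<q_2$, then $\mathcal A(t)=[\underline a(t),\infty)$ with $0<\underline a(t)<\infty$ for every $t$.*

*(ii) If $q_1=q_2$, then $\mathcal A(t)$ is such a half-line or is empty.*

*(iii) If $q_1>q_2$, then $\mathcal A(t)$ is a compact subset of $(0,\infty)$ whenever $\kappa(t)>0$. If $L=\bar L$, it is an interval for every $t$.*

Proof: see Appendix A.5.

Now suppose that $\delta$ and $k$ are constant. Let $n_2<0$ and $n_1>1$ be the roots of $\frac12\theta^2n(n-1)+\delta n-\rho=0$. Put $c_0=2\rho/(\theta^2(n_1-n_2))$ and $f_L(y)=f_0(y)-rLy$. For $L<\bar L$, let $y_L$ be the unique positive zero of
$$H(y)=\int_0^yf_L'(z)z^{-n_2}\,dz,$$
and let $y_{\bar L}=\infty$. Define
$$\Psi(y)=c_0\int_0^\infty\min\{(y/z)^{n_1},(y/z)^{n_2}\}\,f_L(z\wedge y_L)\frac{dz}z,$$
$$\varphi_\eta(y)=g(y)+c_0\int_\eta^y\big[(y/z)^{n_2}-(y/z)^{n_1}\big]h(z)\frac{dz}z .$$
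Neither $\Psi$ nor $\kappa$ depends on $k$.

**Theorem 3.6 (Constant mortality).** *Let $\delta$ and $k$ be constant and $L\in[0,\bar L]$. Then $\phi$, $\mathcal S$ and $\mathcal A$ do not depend on time.*

*(i) If $q_1=q_2=q$, then $\mathcal A$ is a half-line when $k>\rho(\kappa/\alpha_1)^{1/q}$, and is empty otherwise.*

*(ii) If $q_1>q_2$, then*
$$k^*=\rho\Big[\sup_{y>0}\frac{\Psi(y)+\rho Ly}{g_0(y)}\Big]^{-1/q_2}$$
*lies in $(0,\infty)$. The set $\mathcal A$ is empty for $k<k^*$. It is a nonempty compact interval for $k\ge k^*$, of positive length for $k>k^*$.*

*(iii) For any $q_1,q_2$, suppose that $\mathcal A\neq\emptyset$, and let $y_1\le y_2$ be the endpoints of $\mathcal S$. Then*
$$\phi(y)=\begin{cases}\varphi_{y_1}(y),&y<y_1,\\ g(y),&y_1\le y\le y_2,\\ \varphi_{y_2}(y\wedge\hat y),&y>y_2.\end{cases}$$
*The three boundaries are determined as follows.*

- *If $q_1\le q_2$, then $y_1=0$. Otherwise $y_1$ is the unique solution in $\{h\le0\}$ of $\int_0^{y_1}h(z)z^{-n_2-1}dz=0$.*
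- *$y_2$ is the least $\eta\in\{h\le0\}$ for which $\varphi_\eta$ is nonincreasing on $[\eta,\infty)$.*
- *$\hat y$ is the first zero of $\varphi_{y_2}'$ beyond $y_2$, or $\infty$ if there is none.*

Proof: see Appendix A.6.

For $L=\bar L$ the condition on $y_2$ becomes $\int_{y_2}^\infty h(z)z^{-n_1-1}dz=0$. This is the boundary equation of [9], whose $y^*$ is our $my_2$. The band in (ii) has a simple interpretation. A poor retiree waits in order to keep her wage, and a rich one waits because utility from her own consumption approaches its upper bound faster than utility from the annuity.

To study aging we compare $\phi$ with a deterministic problem. When $L=0$ and $m$ is constant, $f$ and $g$ do not depend on time, $\nu\ge0$, and $f$ is minimized at $\bar y=y_0/m$.

**Lemma 3.7 (Deterministic bounds).** *Let $L=0$ and let $m$ be constant. Fix $(s,y)$, and put $\gamma_u=\exp\int_s^{s+u}\nu$ and $\bar\vartheta=\sup_{u\ge s}\vartheta(u)$. For $T\in[0,\infty]$,*
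$$\phi(s,y)\ge\int_0^Te^{-u}f(y\gamma_u\wedge\bar y)\,du+e^{-T}g(y\gamma_T),\tag{3.8}$$
*with strict inequality for $T=\infty$. For $\eta>0$ let*
$$G_\eta(T)=\int_0^Te^{-u}f(y\gamma_u\wedge\eta)\,du+e^{-T}g(y\gamma_T\wedge\eta).$$
*There is a constant $C$, depending only on $f$, $g$ and $\eta$, such that*
$$\phi(s,y)\le\sup_TG_\eta(T)+C(\bar\vartheta+\bar\vartheta^2).\tag{3.9}$$
*If every $\mathcal S_u$ is empty, the supremum can be replaced by $G_\eta(\infty)$.*

Proof: see Appendix A.7.

Define
$$\Phi(y)=y\int_y^\infty\frac{f_0(z\wedge y_0)}{z^2}\,dz,\qquad m^*=\Big[\sup_{y>0}\frac{\Phi(y)}{g_0(y)}\Big]^{-1/q_2}.$$
These depend only on the preferences, $w$ and $\bar b$. The function $\Phi$ is negative and bounded. By (3.2) it is at least $-\alpha_1y^{q_1}/(q_1(1-q_1))$, and it is asymptotic to this bound at zero. Hence:

- $m^*=0$ if $q_1<q_2$;
- $m^*=((1-q)/\alpha_1)^{1/q}$ if $q_1=q_2=q$;
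- $0<m^*<\infty$ if $q_1>q_2$.

For constant $m$ put
$$h_\infty(y)=f_0(my)-(1-q_2)g_0(y),\qquad \ell=\min_{y>0}\max\{f_0(my),g_0(y)\},$$
$$\mathcal S_\infty=\big\{y>0:\ h_\infty(y)\le0,\ \ g_0(y)\ge\max\{\Phi(my),\ell\}\big\}.$$

**Theorem 3.8 (Aging).** *Assume (G), and let $t^*=\inf\{t\ge0:\mathcal A(t)\ne\emptyset\}$.*

*(i) Each $\mathcal A(t)$ is an interval, and $\mathcal A(t)\subset\mathcal A(t')$ for $t<t'$. For $t>t^*$ it is a half-line if $q_1\le q_2$ and is compact if $q_1>q_2$. Its finite endpoints are continuous on $(t^*,\infty)$.*

*(ii) $t^*<\infty$ if and only if $m>m^*$. If $q_1<q_2$, then $t^*=0$. If $q_1=q_2=q$, then $t^*=\inf\{t\ge0:\kappa(t)<\alpha_1m^q\}$.*

*(iii) If $m>m^*$, then $\mathcal S_\infty$ is a nonempty interval. As $t\to\infty$, the endpoints of $\mathcal A(t)$ converge to those of $\{y^{-1/p_2}:y\in\mathcal S_\infty\}$.*

Proof: see Appendix A.8.

Theorem 3.5 gives an interval for every mortality law when all wages can be borrowed. Without borrowing this is false.

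**Proposition 3.9 (A disconnected set).** *Let $q_1>q_2$ and $L=0$. There are a constant $m>0$ and a continuous force of mortality for which, with $k=m/D$, the set $\mathcal A(0)$ is not an interval.*

Proof: see Appendix A.9.

## 4 Implementation and examples

In general $\phi$ can be computed from (3.6), at the cost of one Gaussian convolution in $\log y$ per step. The examples below need only the explicit formulas. We use the market of [9], namely $r=0.035$, $\mu=0.08$ and $\sigma=0.15$. The two utilities have equal weights, as in [9, Theorem 3.9].

### 4.1 Constant mortality

Take $\delta=0.01$ and $k=0.095$, as in [9]. For $\alpha=1$ and $p_1=p_2=2$ we have $\kappa=41/36$. The critical payout in Theorem 3.6(i) is then $0.045\kappa^2\approx0.0584$, so a finite threshold exists.

Next take $\alpha=1$, $p_1=3$, $p_2=2$, $w\bar b=0.1$ and $L=\bar L$. By (3.2),
$$\Psi(y)+\rho Ly\le-\tfrac{81}{58}y^{2/3}+\tfrac9{70}y.$$
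Evaluating at $y=64$ gives $k^*<0.058$, so annuitization is optimal on a bounded band of positive length. In both examples [9, Corollary 3.10] predicts that no annuity is bought.

### 4.2 Gompertz mortality

Let $L=0$, $m=1$, $\alpha=1$ and $p_1=p_2=p$. Theorem 3.8(ii) says that annuitization first becomes possible when $\delta(t)$ reaches $\theta^2/(2p)$. This is the age found without labor in [17]. For $p=2$, modal age 88 and dispersion 10, it is $88+10\log0.225\approx73.1$. Labor income leaves this age unchanged but adds a minimum annuity income, which is nonincreasing afterwards.

Take also $\beta=w=1$ and $\bar b=1/2$. Then $m^*=1/4$, $y_0=8$, $\ell=-4$, and $f_0(y)=y-3y^{2/3}$ on $[1,8]$. The right endpoint of $\mathcal S_\infty$ solves
$$\log(8/y)+4-9y^{-1/3}+2y^{-1/2}=0,\qquad y\approx3.77.$$
The minimum acceptable annuity therefore falls to about $0.515$, just above the maximal earnings of $0.5$. This limit is the same for every Gompertz law.

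## 5 Conclusion

When risk aversion rises at annuitization, the threshold rule of [9] survives age-dependent mortality, age-dependent payouts and borrowing limits. When it falls, annuitization can still be optimal. It then occurs on a bounded band of wealth if mortality and payout are constant, or if Condition (G) holds. Under (G), an annuity income that is acceptable at one age remains acceptable later, and one explicit constant decides whether any is ever accepted. Stochastic mortality and a compulsory purchase date remain to be studied.

## References

1. C. Birungi and C. Hyndman. Optimal annuitization with labor income under age-dependent and stochastic mortality. arXiv:2510.10371, version of December 2026.
2. C. Birungi and C. Hyndman. Habit formation, labor supply, and the dynamics of retirement and annuitization. arXiv:2602.02816.
3. L. A. Caffarelli. The obstacle problem revisited. *J. Fourier Anal. Appl.* 4, 1998.
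4. K. J. Choi, G. Shim and Y. H. Shin. Optimal portfolio, consumption-leisure and retirement choice problem with CES utility. *Math. Finance* 18, 2008.
5. T. De Angelis and G. Stabile. On the free boundary of an annuity purchase. *Finance Stoch.* 23, 2019.
6. N. El Karoui and M. Jeanblanc-Picqué. Optimization of consumption with labor income. *Finance Stoch.* 2, 1998.
7. E. Farhi and S. Panageas. Saving and investing for early retirement: a theoretical analysis. *J. Financ. Econ.* 83, 2007.
8. G. Ferrari and S. Zhu. Optimal retirement choice under age-dependent force of mortality. arXiv:2311.12169.
9. X. Gao, C. Hyndman, T. A. Pirvu and P. Jevtić. Optimal annuitization post-retirement with labor income. arXiv:2202.04220, February 2022.
10. R. Gerrard, B. Højgaard and E. Vigna. Choosing the optimal annuitization time post-retirement. *Quant. Finance* 12, 2012.
11. G. Ha, J. Jeon and J. Ok. Finite-horizon portfolio choice, labor supply, and early retirement under borrowing constraints. arXiv:2606.21382.
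12. H. He and H. F. Pagès. Labor income, borrowing constraints, and equilibrium asset prices. *Econom. Theory* 3, 1993.
13. J. Jeon and H. K. Koo. A problem of optimal switching and singular control with discretionary stopping in portfolio selection. arXiv:2107.11735.
14. I. Karatzas and H. Wang. Utility maximization with discretionary stopping. *SIAM J. Control Optim.* 39, 2000.
15. J. G. Kim, B.-G. Jang and S. Park. Annuitization and asset allocation with borrowing constraint. *Oper. Res. Lett.* 48, 2020.
16. X. Liang, X. Peng and J. Guo. Optimal investment, consumption and timing of annuity purchase under a preference change. *J. Math. Anal. Appl.* 413, 2014.
17. M. A. Milevsky and V. R. Young. Annuitization and asset allocation. *J. Econom. Dynam. Control* 31, 2007.
18. G. Stabile. Optimal timing of the annuity purchase: combined stochastic control and optimal stopping problem. *Int. J. Theor. Appl. Finance* 9, 2006.

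## A Appendix

### A.1 Proof of Lemma 3.1

*Bounds.* Suppose that $\phi_{j+1}\ge g(s_{j+1},\cdot)$ is convex, nonincreasing and zero at $0+$. Then $\psi_j$ is strictly convex and zero at $0+$. Its slope starts at $-\infty$ and is at most $\varepsilon rm(s_j)(\bar L-L)$. Let $\hat y_j\in(0,\infty]$ be its minimizer, so that the infimum in (3.6) is $\bar\psi_j=\psi_j(\cdot\wedge\hat y_j)$. Hence $\phi_j$ has the same properties as $\phi_{j+1}$. By induction and convexity,
$$0\le-y\phi_j'\le-\phi_j\le-g(s_j,\cdot)\le C_T(1+y).\tag{A.1}$$

Define $\varepsilon A_{1,j}=\phi_j-\bar\psi_j$ and $\varepsilon A_{2,j}=\psi_j-\bar\psi_j$. The slope bound gives
$$0\le A_{2,j}\le rm(s_j)(\bar L-L)(y-\hat y_j)^+.$$
Since $\phi_{j+1}\ge g$ and $|\mathcal Lg|+|f|\le C_T(1+y)$, Dynkin's formula gives $\psi_j\ge g(s_j,y)-C_T\varepsilon(1+y)$. The right side decreases in $y$, so it also bounds $\bar\psi_j$ from below. Therefore
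$$0\le A_{1,j}\le C_T(1+y)\mathbf 1_{\{\phi_j=g\}}.$$
Iterating (3.6) yields
$$\phi_i=P_{s_i,s_l}\phi_l+\varepsilon\sum_{j=i}^{l-1}P_{s_i,s_j}\big(f(s_j,\cdot)+A_{1,j}-A_{2,j}\big).\tag{A.2}$$

*Compactness.* From (A.1) and (A.2) we get $|\phi_i-\phi_l|\le C_T(1+y)|s_l-s_i|^{1/2}$. By the Arzelà–Ascoli theorem, a subsequence of the interpolants converges locally uniformly to a continuous $\phi$. Along a further subsequence, the interpolants of $A_{1,j}/(1+y)$ and $A_{2,j}/(1+y)$ converge weak-star on each $[0,T]\times(0,\infty)$. This defines $A_1$ and $A_2$.

The term $j=i$ in (A.2) is $O(\varepsilon)$. The lognormal kernels of the other terms converge in $L^1((1+y')\,dy'\,du)$. Passing to the limit gives (3.7).

If $|F|\le1+y$, differentiating the kernel gives
$$|y\,\partial_yP_{s,u}F|\le C_T(1+y)(u-s)^{-1/2},$$
and this derivative is continuous in $(s,y)$ for $s<u$. Thus (3.7) shows that $\phi_y$ exists and is continuous. This proves (a). The set $\{y<\hat y(s)\}=\{\phi_y<0\}$ is open, so $\hat y$ is lower semicontinuous.

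*The correction terms.* Let $j=\lfloor s/\varepsilon\rfloor$. Where $\phi>g$, we have $A_{1,j}=0$ for small $\varepsilon$. If $y<\hat y(s)$, then $\phi(s,2y)<\phi(s,y)$. Since $\bar\psi_j\to\phi(s,\cdot)$, eventually $\bar\psi_j(2y)<\bar\psi_j(y)$, so $\hat y_j>y$. Hence $\liminf\hat y_j\ge\hat y(s)$. A weak-star limit is at most the pointwise upper limit almost everywhere. The bounds in (c) therefore hold after a change on a null set.

*Positivity of the barrier.* By (3.7) and the Markov property,
$$e^{-s}\phi(s,y\Gamma_s)+\int_0^se^{-u}(f+A_1-A_2)(u,y\Gamma_u)\,du\quad\text{is a martingale.}\tag{A.3}$$
If $\hat y(s)=0$, then $\phi(s,\cdot)\equiv0$. Choose $y$ with $f(s,y)<0$. Start (A.3) at $(s,y)$ and stop it on leaving a small neighborhood where $f<0$ and $\phi>g$. Since $\phi\le0$, we obtain $\phi(s,y)<0$, a contradiction. ∎

### A.2 Proof of Lemma 3.2

Let a superscript $\eta$ denote mollification in $\log y$ by a smooth probability density supported in $[-\eta,\eta]$. Mollification commutes with $P$. By (3.7), $\phi^\eta$ is smooth in $y$, absolutely continuous in $s$, and satisfies $\mathcal L\phi^\eta=-(f+A_1-A_2)^\eta$. Its time derivative is locally bounded and locally Lipschitz in $y$, uniformly on bounded time intervals. Itô's formula therefore applies.

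The stochastic integral is a martingale because $|y\phi_y|\le C_T(1+y)$ and $Y\le y\Gamma$. Writing $N^\eta$ for $N$ with $\phi^\eta$ and $f^\eta$, we obtain
$$\mathbb EN^\eta_\zeta(Y)=\phi^\eta(0,y)+\mathbb E\int_0^\zeta e^{-u}(A_2^\eta-A_1^\eta)(u,Y_u)\,du+\mathbb ER^\eta,$$
where
$$R^\eta=\int_0^\zeta e^{-u}\Gamma_u\phi_y^\eta(u,Y_u)\,dK_u^c+\sum_{0\le u\le\zeta}e^{-u}\big[\phi^\eta(u,Y_u)-\phi^\eta(u,Y_{u-})\big]\ge0.$$

(a) For $u<\tau(Y)$, the point $(u,Y_u)$ lies in the open set $\{\phi>g\}$. Thus $A_1^\eta(u,Y_u)\to0$ as $\eta\to0$, and dominated convergence gives the claim.

(b) Put $K=Y^*/\Gamma$. It is adapted, because its infimum can be taken over a countable dense subset of the graph of $\hat y$ on $[0,s]$. Lower semicontinuity of $\hat y>0$ shows that $K$ is positive and right-continuous. It also shows that $K$ is constant near any time at which $Y^*<\hat y$. So $Y^*\le\hat y$, and $dK$ is carried by $\{Y^*=\hat y\}$.

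The bound on $A_2$ now gives $A_2^\eta(u,Y_u^*)\le C_T(e^\eta-1)Y_u^*$. By convexity,
$$R^\eta\le\int_{[0,\zeta]}\Gamma_u\,|\phi_y^\eta(u,\hat y(u))|\,|dK_u|.$$
The derivative here tends to $\phi_y(u,\hat y(u))=0$. It is uniformly bounded, since $\hat y$ is locally bounded away from zero. The total variation of $K$ is at most $y$, so $\mathbb ER^\eta\to0$. As $A_1^\eta\ge0$, the claim follows. ∎

### A.3 Proof of Theorem 3.3

Write $v(z)=V(0,x)/D(0)$ for $z=k(0)(x+L)$. Fix $y>0$ and let $Y=Y^*=K\Gamma$. The payoff of a strategy is the decreasing limit, as $T\to\infty$, of
$$J_T=\mathbb E\Big[\int_0^{\tau\wedge T}e^{-u}U_1\,du+e^{-\tau}U_2\mathbf 1_{\{\tau\le T\}}\Big].$$

*Step 1: upper bound.* Equation (3.3) is equivalent to
$$d(e^{-s}\Gamma Z)=e^{-s}\Gamma\big[-\xi\,ds+(\Pi-\vartheta Z)\,dW\big].\tag{A.4}$$
Since $Z\ge0$ and $dK\le0$, the process $e^{-s}Y_sZ_s+\int_0^se^{-u}Y_u\xi_u\,du$, stopped at $\tau$, is a local supermartingale. By (3.5) and $\xi\ge-mw\bar b$, it has an integrable lower bound and is a supermartingale.

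We have $U_1\le f+Y\xi$ and $U_2\le g+YZ$. With Lemma 3.2(b) and $\phi\ge g$, these give
$$J_T\le\phi(0,y)+yz+e^{-T}\mathbb E|g(T,y\Gamma_T)|.$$
By (3.5), $v(z)\le\phi(0,y)+yz$.

*Step 2: the budget identity.* Now put $z(y)=-\phi_y(0,y)$ and
$$Z_s=-\phi_y(s,Y_s),\qquad \xi_s=-f_y(s,Y_s),\qquad M_s=e^{-s}Y_sZ_s+\int_0^se^{-u}Y_u\xi_u\,du.$$
Note that $\xi=m(c^*-wb^*+rL)$. At a jump of $Y$, both $Z_{s-}$ and $Z_s$ vanish, so $Z$ and $M$ are continuous.

Let $\zeta_n$ be the first time that $\lambda Y_s\in\mathcal S_s$ for some $\lambda$ with $|\log\lambda|\le1/n$. We claim that $\zeta_n\uparrow\tau^*$. If the limit $\zeta_\infty\le\tau^*$ is finite, then $Y_{\zeta_\infty}$ or $Y_{\zeta_\infty-}$ lies in $\mathcal S_{\zeta_\infty}$, by continuity of $\Delta$. On that set $\phi_y=g_y<0$, so no jump occurs and $\zeta_\infty=\tau^*$.

Let $\zeta\le\zeta_n$ be a bounded stopping time. By Lemma 3.2, the function
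$$\lambda\mapsto\mathbb EN_\zeta(\lambda Y)-\phi(0,\lambda y)$$
is nonnegative near $\lambda=1$ and vanishes there. We may differentiate under the expectation, because $|y\phi_y|+|yf_y|\le C_T(1+y)$. This gives $\mathbb EM_\zeta=yz(y)$. Letting $n\to\infty$ extends the identity to all bounded $\zeta\le\tau^*$. Hence $M$ stopped at $\tau^*$ is a martingale.

*Step 3: the portfolio.* Since $Z\,dK=0$, integration by parts gives, up to $\tau^*$,
$$d(e^{-s}\Gamma Z)=-e^{-s}\Gamma\xi\,ds+dM/K_-.$$
Martingale representation supplies $\Pi$ for which (A.4) holds. As $Z\ge0$, the strategy is admissible from $z(y)$.

On the open set $\{\phi>g,\ y<\hat y\}$, the function $y\phi_y$ solves $\mathcal L(y\phi_y)=-yf_y$ in distributions. A change of variables turns this into a heat equation whose source is continuous and locally Lipschitz in space. So $\phi_y$ is $C^{1,2}$ there, and Itô's formula gives $\Pi=\vartheta Y\phi_{yy}$. On $\{Z=0\}$ the occupation time formula gives $\Pi=0$ almost everywhere. This is the stated $\pi^*$.

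*Step 4: optimality.* For this strategy $U_1=f+Y\xi$, and $U_2=\phi+YZ$ at $\tau^*$. Before $\tau^*$ we have $\phi+YZ\le0$, by Lemma 3.1(a). Therefore
$$J_T\ge\mathbb E\big[N_{\tau^*\wedge T}(Y)+M_{\tau^*\wedge T}\big]=\phi(0,y)+yz(y).$$
By Step 1 the strategy is optimal at $z(y)$.

*Step 5: every wealth level occurs.* The function $z(\cdot)$ is continuous and nonincreasing. For $x>-L$, holding wealth constant with $b=\bar b$ and $c=rx+w\bar b>0$ gives a finite payoff. If $z(\infty)>0$, Step 1 would give $v=-\infty$ on $(0,z(\infty))$. Hence $z(\infty)=0$.

With $\zeta=\tau^*\wedge1$, equation (A.4) and the supermartingale property give
$$z(y)\ge\mathbb E\Big[e^{-\zeta}\Gamma_\zeta Z_\zeta+\int_0^\zeta e^{-u}\Gamma_u\xi_u\,du\Big].$$
As $y\to0$, we have $Y\le y\Gamma\to0$ uniformly on $[0,1]$, almost surely. So $\xi\to\infty$ uniformly there, and $Z_{\tau^*}\ge Y_{\tau^*}^{-1/p_2}\to\infty$ on $\{\tau^*\le1\}$. Fatou's lemma gives $z(0+)=\infty$.

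This proves the formula for $V$. By conjugacy $V$ determines $\phi$, so all subsequential limits in Lemma 3.1 agree.

Finally let $z=z(y)>0$. If $v(z)=U_2(z-kL)$, then $\phi+yz\le g+yz$, so $y\in\mathcal S_0$. Conversely, if $y\in\mathcal S_0$, then $\phi_y=g_y$ at $y$. Thus $z-kL=y^{-1/p_2}$ and $v(z)=U_2(z-kL)$. This identifies $\mathcal A$ and $\tau^*$. ∎

### A.4 Proof of Lemma 3.4

By (A.3) and (3.4),
$$e^{-s}\Delta(s,y\Gamma_s)+\int_0^se^{-u}(h+A_1-A_2)(u,y\Gamma_u)\,du\quad\text{is a martingale.}\tag{A.5}$$

(a) At a point of $\mathcal S_s$ we have $\phi_y=g_y<0$, so $A_2=0$ nearby. If $h>0$ at that point, stopping (A.5) on leaving a small neighborhood would give $\Delta>0$ there.

(b) Take $s=0$ and set $\omega(u,y')=u/\varepsilon+d^{-2}\log^2(y'/y)$. Then $\omega(0,y)=0$ and $\mathcal L\omega\le C_Q$ on $Q$. Let $\zeta$ be the first time that $(u,y\Gamma_u)$ meets $\{\Delta=0\}$ or the lateral or terminal boundary of $Q$. At that time $\Delta\le\omega\sup_Q\Delta$, and before it $A_1=0$. By (A.5) and Dynkin's formula for $\omega$,
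$$\Delta(0,y)\le\mathbb E\int_0^\zeta e^{-u}\big(\sup\nolimits_Qh+C_Q\sup\nolimits_Q\Delta\big)du\le0.$$

(c) Stop (A.5) at $\tau(y\Gamma)\wedge T$, and use $0\le\Delta\le|g|$ and (3.5). If $L=\bar L$, then $A_2=0$. In that case (A.5) also gives $\Delta(0,y)\ge\mathbb E\int_0^\zeta e^{-u}h\,du$ for every bounded $\zeta$.

(d) By (3.1), $f_0(my)/y^{q_1}$ is convex and nondecreasing in $\log y$, with limit $-\alpha_1m^{q_1}/q_1$ at $y=0$. When $\kappa>0$, the function $h/y^{q_1}$ is therefore convex in $\log y$, and strictly convex if $q_1\ne q_2$. If $q_1=q_2$, its infimum is $(\kappa-\alpha_1m^{q_1})/q_1$. The assertions about $h$ follow.

Now suppose that the stopping sets are nondecreasing, and let $y'<y<y''$ with $y',y''\in\mathcal S_0$. Both points lie in every $\mathcal S_u$. By (a), $h\le0$ on $[0,\infty)\times[y',y'']$. The process $y\Gamma$ stays in $[y',y'']$ until $\tau(y\Gamma)$, so (c) gives $\Delta(0,y)=0$. ∎

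### A.5 Proof of Theorem 3.5

For $x>0$ we have $V(t,x)\ge D(t)U_1(w\bar b,\bar b)$, while $U_2(0+)=-\infty$. So $\mathcal A(t)$ is bounded away from zero. It is closed by Theorem 3.3.

Let $q_1\le q_2$, $x>0$ and $0<\lambda<1$. If $(c,b,\pi,\tau)$ is admissible at $x$, then $(\lambda c,\lambda b,\lambda\pi,\tau)$ is admissible at $\lambda x$, with wealth $\lambda X$. Since $U_1<0$,
$$U_1(\lambda c,\lambda b)\ge\lambda^{\alpha(1-p_1)}U_1(c,b)\ge\lambda^{1-p_2}U_1(c,b).$$
Hence $V(t,\lambda x)\ge\lambda^{1-p_2}V(t,x)$. If immediate purchase is optimal at $\lambda x$, it is therefore optimal at $x$. So $\mathcal A(t)$ is a half-line or is empty, which proves (ii).

If $q_1<q_2$, apply Lemma 3.4(b) with $\varepsilon=d=1$. As $y\to0$, we have $\sup_Q\Delta\le\sup_Q|g|=O(y^{q_2})$. By (3.2), $\sup_Qh\le-Cy^{q_1}$ for some $C>0$. So small $y$ lie in $\mathcal S_s$, which proves (i).

Let $q_1>q_2$. If $\kappa>0$, then $h>0$ for small $y$, and $\mathcal A(t)$ is bounded by Lemma 3.4(a). For any sign of $\kappa$, formula (3.1) shows that $h/y^{q_2}$ is convex in the variable $y^{q_1-q_2}$, because $(1-q_2)/(q_1-q_2)>1$. When $L=\bar L$, the supremum in Lemma 3.4(c) passes this convexity to $\Delta/y^{q_2}\ge0$. Its zero set is thus an interval. ∎

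### A.6 Proof of Theorem 3.6

The value function does not depend on time, so neither does $\phi$. Here $\nu=\delta/\rho<1$ and $\kappa>0$. By Lemma 3.4(d), $\mathcal S$ is an interval.

*The equation.* By (3.7), $\mathcal L\phi+f=A_2-A_1$ in distributions. If $\hat y<\infty$, then $A_2=f-\phi(\hat y)$ almost everywhere on $(\hat y,\infty)$. The two bounds on $A_2$ force
$$\phi(\hat y)=f(\hat y),\qquad f'(\hat y)\ge0.\tag{A.6}$$
In all cases $f-A_2=f(\cdot\wedge\hat y)$ almost everywhere. If $L=\bar L$, then $f'<0$, so $\hat y=\infty$.

The function $\varphi_\eta$ solves $\mathcal L\varphi+f=0$ with the same value and slope as $g$ at $\eta$. Since $\phi$ is $C^1$, the displayed formula in (iii) holds whenever $\mathcal S\neq\emptyset$.

*The function $\Psi$.* For $L<\bar L$, the function $H$ first decreases and then increases to $\infty$. So $y_L$ is well defined, $H\le0$ on $(0,y_L]$, and $f_L'(y_L)>0$.

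The kernel defining $\Psi$ is that of the resolvent $\int_0^\infty P_{0,u}\,du$. Therefore $\Psi$ is $C^2$, $\mathcal L\Psi=-f_L(\cdot\wedge y_L)\ge-f_L$, and
$$y\Psi'(y)=c_0y^{n_2}\int_0^{y_L}\min\{(y/z)^{n_1-n_2},1\}\,dH(z)\le0.\tag{A.7}$$
The inequality follows by integration by parts if $L<\bar L$, and from $H'<0$ if $L=\bar L$. By (3.2), as $y\to0$,
$$\Psi(y)\sim-\frac{\alpha_1y^{q_1}}{q_1\kappa_1},\qquad \kappa_1=1-q_1\nu+\tfrac12q_1(1-q_1)\vartheta^2.\tag{A.8}$$
In particular $\Psi\le0$.

Itô's formula along $Y^*$ now gives $\Psi(my)\le\mathbb E\int_0^Te^{-u}f(Y_u^*)\,du$. By Lemma 3.2(b) and (3.5),
$$\phi(y)\ge\Psi(my).\tag{A.9}$$

Equality holds if $\mathcal S$ has at most one point. Indeed, $A_1=0$ almost everywhere in that case, and (3.7) gives $\phi=\int_0^\infty P_{0,u}f(\cdot\wedge\hat y)\,du$. If $\hat y<\infty$, the computation in (A.7) turns $\phi'(\hat y)=0$ into $H(m\hat y)=0$. If $\hat y=\infty$, then $0\ge\phi'(\infty)=f'(\infty)/(1-\nu)$, so $L=\bar L$. Either way $m\hat y=y_L$, as required.

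*Part (i).* If $\kappa<\alpha_1m^q$, then (A.8) gives $\Psi(my)<g(y)$ for small $y$. Equality in (A.9) fails, so $\mathcal S\ne\emptyset$, and Theorem 3.5 applies. If $\kappa\ge\alpha_1m^q$, then $h\ge0$ by (3.2). Were $\mathcal S$ nonempty, we would have $\phi=\varphi_{y_2}\le g$ just to the right of $y_2$, which is impossible. Since $m=k/\rho$, this proves (i).

*Part (ii).* By (A.8), the ratio defining $k^*$ is positive near zero and tends to zero there. Its upper limit at infinity is nonpositive, because $\Psi$ is bounded if $L<\bar L$ and is $O(y^{q_1})$ if $L=\bar L$. The supremum is therefore positive, finite and attained.

The inequality $\Psi(my)>g(y)$ holds exactly when the ratio at $my$ is less than $m^{-q_2}$. For $k<k^*$ it holds everywhere, and (A.9) gives $\mathcal S=\emptyset$. For $k=k^*$ the two functions touch, so the equality case of (A.9) excludes $\mathcal S=\emptyset$. For $k>k^*$ we have $\Psi(my)<g(y)$ somewhere, so $\mathcal S$ has more than one point. Compactness follows from Theorem 3.5.

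*The boundaries in (iii).* By Lemma 3.4(d) and part (i), $h<0$ on the interior of the interval $\{h\le0\}$, which contains $\mathcal S$. If $y_1>0$, multiply $\phi=\varphi_{y_1}$ by $y^{-n_2}$ and let $y\to0$. This gives $\int_0^{y_1}hz^{-n_2-1}dz=0$. The integral is strictly decreasing in its upper limit on $\{h\le0\}$, so the root there is unique.

The function $\varphi_{y_2}$ is strictly decreasing on $[y_2,\hat y)$. If $\hat y<\infty$, put $p=y\varphi_{y_2}'$. By (A.6), $p(\hat y)=p'(\hat y)=0$, and $\mathcal Lp=-yf'\le0$ beyond $\hat y$. Variation of constants gives $p\le0$ there. So $\varphi_{y_2}$ is nonincreasing on $[y_2,\infty)$.

For $\eta<y_2$ in $\{h\le0\}$, we have
$$\varphi_\eta-\varphi_{y_2}=C_1y^{n_1}-C_2y^{n_2}\quad\text{with }C_1,C_2>0.$$
Hence $\varphi_\eta'>0$ at $\hat y$ if $\hat y<\infty$, and for large $y$ otherwise. This proves the characterization of $y_2$. When $L=\bar L$, the linear growth of $\phi$ also gives $\int_{y_2}^\infty hz^{-n_1-1}dz=0$. ∎

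### A.7 Proof of Lemma 3.7

Take $s=0$. The functions $f(\cdot\wedge\bar y)\le f$ and $g\le\phi$ are convex and nonincreasing, and $Y^*\le y\Gamma$. Lemma 3.2(b) gives
$$\phi(0,y)\ge\mathbb E\Big[\int_0^Te^{-u}f(y\Gamma_u\wedge\bar y)\,du+e^{-T}g(y\Gamma_T)\Big].$$
By (3.5) this includes $T=\infty$. Since $\mathbb E\Gamma_u=\gamma_u$, Jensen's inequality gives (3.8). It is strict for $T=\infty$, because $\Gamma_u$ has full support and $f(\cdot\wedge\bar y)$ is not affine.

For (3.9), use the shadow process $Y_u=\Gamma_u\min\{y,\eta/\max_{u'\le u}\Gamma_{u'}\}$, which is at most $\eta$. On $(0,\eta]$, both $f$ and $g$ are bounded and Lipschitz in $\log y$. With $\tau=\tau(Y)$, Lemma 3.2(a) and $\phi\le0$ give
$$\phi(0,y)\le\mathbb E\Big[\int_0^\tau e^{-u}f(Y_u)\,du+e^{-\tau}g(Y_\tau)\Big].$$
Let $E_u=\max_{u'\le u}|\log(\Gamma_{u'}/\gamma_{u'})|$. Since $\gamma$ is nondecreasing, $|\log Y_u-\log(y\gamma_u\wedge\eta)|\le2E_u$. Since $E$ is nondecreasing, it follows that
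$$\phi(0,y)\le\mathbb EG_\eta(\tau)+C\int_0^\infty e^{-u}\,\mathbb EE_u\,du.$$
Doob's inequality gives $\mathbb EE_u\le2\bar\vartheta\sqrt u+\bar\vartheta^2u/2$, which proves (3.9). If all stopping sets are empty, then $\tau=\infty$. ∎

### A.8 Proof of Theorem 3.8

*Step 1: the coefficients.* Since $\delta$ is nondecreasing and unbounded, $D$ decreases strictly to zero, and so does $\vartheta$. Put $\Lambda(t)=\int_0^t\delta$ and define $\chi$ by $\chi(\Lambda(t))=1/\delta(t)$. A change of variable gives
$$\nu=\delta D=\int_0^\infty\frac{\chi(\Lambda+u)}{\chi(\Lambda)}\exp\Big(-u-r\int_0^u\chi(\Lambda+u')\,du'\Big)du .$$
The function $\chi$ decreases to zero. In terms of right derivatives, $(\log\chi)'(\Lambda(t))=(1/\delta)'(t)$, which increases to zero. The integrand therefore increases to $e^{-u}$ as $t\to\infty$. Thus $\nu\uparrow1$. It follows that $\kappa$ decreases strictly to $1-q_2$ and that $h(s,\cdot)\downarrow h_\infty$.

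*Step 2: monotonicity in age.* The ratio $\Gamma_{s_{j+1}}/\Gamma_{s_j}$ is lognormal. Its mean is nondecreasing in $j$, and the variance of its logarithm is nonincreasing. For convex nonincreasing $F$, Jensen's inequality therefore gives
$$P_{s_j,s_{j+1}}F\ge P_{s_{j+1},s_{j+2}}F .$$
The functions $f$ and $g$ do not depend on time, and (3.6) starts from $g$. Backward induction gives $\phi_j\ge\phi_{j+1}$ for all $j$. So $\Delta$ is nonincreasing in $s$, and $\mathcal S_s$ is nondecreasing. Lemma 3.4(d) and Theorem 3.5 now give all of (i) except continuity.

*Step 3: continuity.* We use the following observation for $s_0\in(0,\infty]$, where $h(\infty,\cdot)=h_\infty$.

(∗) If $h(s_0,y)<0$, and $\Delta(s,\cdot)\downarrow0$ near $y$ as $s\uparrow s_0$, then $y\in\mathcal S_s$ for some $s<s_0$.

Indeed, the convergence is locally uniform by Dini's theorem. Take $\varepsilon=1$ and $d$ small in Lemma 3.4(b). As $s\uparrow s_0$, the constant $C_Q$ stays bounded, $\sup_Q\Delta\to0$, and $\sup_Qh$ stays below a negative constant.

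The endpoints are right-continuous, because the sets are nondecreasing and $\Delta$ is continuous. For $s_0>s(t^*)$, an earlier stopping set is nonempty. When $q_1=q_2=q$, Lemma 3.4(a) and the strict decrease of $\kappa$ then give $\kappa(s_0)<\alpha_1m^q$. So in all cases Lemma 3.4(d) gives $h(s_0,\cdot)<0$ on the interior of $\mathcal S_{s_0}$. By (∗), every interior point belongs to an earlier stopping set. This proves left-continuity.

*Step 4: part (ii).* Since $\gamma_u\le e^u$, inequality (3.8) with $T=\infty$ gives
$$\phi(s,y)>\Phi(my).\tag{A.10}$$
The condition $m\le m^*$ is equivalent to $\Phi(m\,\cdot)\ge g$, and then every $\mathcal S_s$ is empty. Conversely, suppose that every $\mathcal S_s$ is empty. Apply the last assertion of Lemma 3.7 with $\eta=\bar y$ and let $s\to\infty$. This gives $g\le\Phi(m\,\cdot)$, so $m\le m^*$.

For $q_1<q_2$, Theorem 3.5 gives $t^*=0$. Let $q_1=q_2=q$. If $\kappa(s)>\alpha_1m^q$, then $h(s,\cdot)>0$ and $\mathcal S_s=\emptyset$. If $\kappa(s)<\alpha_1m^q$, then by (3.2)
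$$h(u,y)\le-Cy^q+w\bar b\,my\qquad(u\ge s)$$
for some $C>0$. Lemma 3.4(c) and (3.5) give $\Delta(u,y)\le k(u)\bar Ly$. By Lemma 3.4(b), small $y$ lie in $\mathcal S_s$. As $\kappa$ is strictly decreasing, the formula for $t^*$ follows.

*Step 5: $\mathcal S_s\subset\mathcal S_\infty$.* Let $\eta$ minimize $\max\{f,g\}$. There are two cases.

- (A) If $g(\bar y)\le f(\bar y)$, then $\eta=\bar y$ and $\ell=f(\bar y)$.
- (B) Otherwise $\eta>\bar y$ and $f(\eta)=g(\eta)=\ell$.

We claim that $\phi\ge\ell$. In case (A) this follows from (A.10). In case (B) put $\lambda=-f'(\eta)/g'(\eta)>0$, so that $f+\lambda g\ge(1+\lambda)\ell$ by convexity. Integrate Lemma 3.2(b) at deterministic times $T$ against $\lambda e^{-\lambda T}dT$. This gives
$$\phi\ge\mathbb E\int_0^\infty e^{-(1+\lambda)u}(f+\lambda g)(Y_u^*)\,du\ge\ell.$$
The claim, (A.10), Lemma 3.4(a) and $h_\infty\le h$ together show that $\mathcal S_s\subset\mathcal S_\infty$.

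*Step 6: the limit.* Let $m>m^*$. The proof of Lemma 3.4(d), with $\kappa=1-q_2$, shows that $\{h_\infty\le0\}$ is an interval with $h_\infty<0$ on its interior. On this interval
$$\frac{\Phi(my)-g(y)}y=\int_y^\infty\frac{f(z\wedge\bar y)-(1-q_2)g(z)}{z^2}\,dz$$
is nondecreasing, because the numerator in the integral is at most $h_\infty$. Since $g$ is decreasing, $\mathcal S_\infty$ is an interval. It is nonempty by Steps 4 and 5.

Take $y\in\mathcal S_\infty$. Then $y\le\eta$, because $g(y)\ge\ell\ge g(\eta)$. Letting $s\to\infty$ in (3.9) gives $\lim_s\phi(s,y)\le\sup_TG(T)$, where $G$ is $G_\eta$ with $\gamma_u=e^u$. We have $G(0)=g(y)$ and
$$e^TG'(T)=\begin{cases}h_\infty(ye^T),&ye^T<\eta,\\ f(\eta)-g(\eta)\ge0,&ye^T>\eta.\end{cases}$$
In case (A), $G'$ is first nonpositive and then nonnegative, and $G(\infty)=\Phi(my)\le g(y)$. In case (B), $h_\infty(\eta)=q_2g(\eta)<0$ and $f(\eta)=g(\eta)$, so $G'\le0$ throughout. In both cases $\sup G=g(y)$, and hence $\Delta(s,y)\downarrow0$.

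By (∗), the union of the sets $\mathcal S_s$ contains the interior of $\mathcal S_\infty$. Together with Step 5, this proves (iii). ∎

### A.9 Proof of Proposition 3.9

We use a force of mortality with two short spikes.

*Choice of $m$.* Since $q_1>q_2$, the ratio $f_0/g_0$ is bounded above and tends to zero at $0$. Also $f(y)/g(y)=m^{q_2}(f_0/g_0)(my)$. So $f>g$ everywhere when $m$ is small. Write $m^{q_2}=e^{-T_0}$ and put
$$\psi=(1-e^{-T_0})f+e^{-T_0}\max\{g,f_0(y_0)\}.$$
Fix $\eta_1$ with $g(\eta_1)>f_0(y_0)$, and let $\eta_2=m^{-1/2}$ and $\eta_3=\bar y/2$. As $m\to0$, the values of $m^{-q_2}\psi/g$ at these three points tend to $1$, $0$ and $(f_0/g_0)(y_0/2)>0$.

Fix $m$ so small that $\eta_1<\eta_2<\eta_3$ and $\psi/g$ is strictly smaller at $\eta_2$ than at the other two points. Since $0<\psi/g<1$ at all three, we can choose $\lambda>1$ such that
$$\psi(\eta_2)>g(\eta_2/\lambda),\qquad \psi(\eta_i)<g(\eta_i/\lambda)\quad(i=1,3).\tag{A.11}$$

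*Choice of mortality.* For large $n$ put $\sigma_n=n^{-1}\log\lambda$. Take continuous $\nu_n\ge0$ with
$$\nu_n=n\ \text{ on }[0,\sigma_n],\qquad \int_{\sigma_n}^{T_0}\nu_n\to0,\qquad \int_{T_0}^{T_0+1/n}\nu_n\to\infty.$$
Let $\omega$ be a continuous cutoff with values in $[0,1]$, equal to $1$ on $[0,T_0+1]$ and to $0$ after $T_0+2$. Solve
$$\frac{dD}{ds}=\omega D(\nu_n-1+rD)$$
from a positive initial value so small that $D<\min\{1/n,1/r\}$ throughout. Set
$$t=\int_0^sD,\qquad \delta=\frac{\omega\nu_n+(1-\omega)(1-rD)}D\ge0 .$$
Then $D$ is a bounded solution of $dD/dt=\rho D-1$, so it is the annuity factor of $\delta$. In this model $\nu=\nu_n$ on $[0,T_0+1]$, and $\sup\vartheta\to0$ as $n\to\infty$.

*The middle point is not a stopping point.* Apply (3.8) at $(0,\eta_2/\lambda)$ with $T=T_0$ and with $T=\infty$. This gives $\liminf_n\phi(0,\eta_2/\lambda)\ge\psi(\eta_2)$. By (A.11), $\eta_2/\lambda\notin\mathcal S_0$ for large $n$.

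*The outer points are stopping points.* For $i=1,3$ and small $d>0$, let
$$Q_n=[0,d/n]\times[e^{-d}\eta_i/\lambda,\ e^d\eta_i/\lambda].$$
For $(s,y)\in Q_n$ put $y'=\lambda e^{-ns}y\in[e^{-2d}\eta_i,e^d\eta_i]$, so that $y'<\bar y$. The path $y\gamma_u\wedge\bar y$ is nondecreasing. It equals $y'+o(1)$ when $\sigma_n\le s+u\le T_0$, and for large $n$ it equals $\bar y$ when $s+u\ge T_0+1/n$.

Using $f>g$, we obtain the following bounds, up to errors that vanish uniformly as $n\to\infty$:
$$G_{\bar y}(T)\le\begin{cases}g(y),&s+T\le\sigma_n,\\ (1-e^{-T_0})f(y')+e^{-T_0}g(y'),&\sigma_n\le s+T\le T_0+1/n,\\ (1-e^{-T_0})f(y')+e^{-T_0}f_0(y_0),&s+T\ge T_0+1/n.\end{cases}$$
The last two are at most $\psi(y')$, which is less than $g(y)$ for small $d$ by (A.11). Hence (3.9) gives $\sup_{Q_n}\Delta\to0$.

On $Q_n$ we have $\kappa=1-q_2n+o(1)$. So $\sup_{Q_n}h\le-Cn$ for some $C>0$, whereas $C_{Q_n}=O(n)$. By Lemma 3.4(b), both $\eta_1/\lambda$ and $\eta_3/\lambda$ lie in $\mathcal S_0$ for large $n$. Thus $\mathcal S_0$ is not an interval, and neither is $\mathcal A(0)$. ∎
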